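# Which Security Games Can Be Learned Against Unknown Attacker Types?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender that does not know its attackers' payoffs, and sees only which target they strike, can be forced into linear regret by a single attacker type. This was recently shown for one three-target game. We determine the games in which it happens, assuming that coverage deters an attacker at all targets at rates within a factor $\kappa$ of each other. The number of types needed to force linear regret is one, or two, or no number suffices. One explicit coverage vector decides the case. When a foiled attack is never worse for the defender than a successful one, a game is learnable exactly when the defender's maximin payoff is at least the uncovered payoff of its least valuable target. A learnable game needs no bound on the number of types or on the precision of their payoffs. With $n$ targets and $T$ rounds, its regret is $O(\sqrt{nT\log(2\kappa)}\,\log n)$ if types are observed, which is worst-case optimal up to the factor $\log n$ for $\kappa\ge6$. If only targets are observed, it is $\tilde O(T^{4/5})$ for every fixed $n$, and the optimal exponent for three targets is $3/4$. Similar upper bounds hold in every game against a benchmark with slightly fewer resources.

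## 1 Introduction

In a Stackelberg security game (SSG), a defender randomizes its guards over $n$ targets, and an attacker who knows the coverage probabilities picks one target to strike. Balcan et al. [4] introduced the repeated version, in which an adversary draws each round's attacker from a known list of types. They gave algorithms whose regret is sublinear in the horizon but grows with the length of the list. They also showed that an unrestricted list forces linear regret.

Ahmad, Ishita, Singh and Nath [1] recently took the list away from the defender. They found that a bounded number of unknown types can be handled when each attacker is identified after the fact. When only the attacked target is seen, one unknown type already forces linear regret. Reports that name the active types every $B$ rounds repair this, at an unavoidable cost of order $B$ per type.

These three lower bounds are all proved in the same game, $G_3$. It has one guard and three targets, and the defender loses $1$ if target 1 or 3 is attacked and nothing if target 2 is. A real defender knows its own targets, payoffs and schedules, and needs to know whether the bounds apply to them. We therefore ask:

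> *For which security games is learning against unknown attackers impossible, and what can be achieved in the others?*

A small example shows how sharp the answer is. Take one guard and three targets. A foiled attack costs nothing, and a successful one costs $1$, $\theta$ and $1$ at the three targets, where $\theta\le1$. If $\theta<1/2$, one unknown type forces linear regret. If $\theta\ge1/2$, the attacked targets alone suffice for sublinear regret, even when every round brings a new type.

### 1.1 Our contributions

Let $v$ be the defender's best payoff from an uncovered attack. Let $c$ give each target the coverage that lifts its payoff to $v$, or full coverage if none does. We call the game *short* if $c$ is infeasible. Otherwise it is *level* if $c$ equalizes the payoffs of the targets it covers, and *uneven* if it does not.

- *A complete classification* (Section 3). When only targets are observed, linear regret takes one type in a short game and exactly two in an uneven game. In a level game no number of types forces it (Theorem 1).

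- *All three lower bounds hold in every game that is not level* (Section 4). Theorem 2 extends them from $G_3$, up to constants that depend on the game.

- *Observing the type: $\sqrt T$ regret for any number of types* (Sections 5 and 6). In a level game, one finite grid serves all types at once. This gives regret $O(\sqrt{nT\log(2\kappa)}\log n)$ (Theorem 3). A nearly matching lower bound shows that some bound on $\kappa$ is necessary (Proposition 3).

- *Observing only the target: no reports are needed* (Section 7). Level games admit regret $\tilde O(T^{4/5})$, with an exponent independent of $n$ (Theorem 4). For three targets the optimal exponent is $3/4$ (Proposition 4).

- *Spare resources replace information* (Section 8). Both algorithms work in every game, including $G_3$, against a benchmark whose guards are idle with a small probability (Corollary 1).

| Game | Number of types | Regret | Result |
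|---|---|---|---|
| *The type is observed* | | | |
| any | $K$ | $\tilde O(nK\sqrt T)$ | [1] |
| $G_3$ | unrestricted | $\Omega(T)$ | [4] |
| **any short or uneven** | unrestricted | $\Omega(T)$ | Theorem 2 |
| **any level** | unrestricted | $O(\sqrt{nT\log(2\kappa)}\log n)$ | Theorem 3 |
| *Only the target is observed* | | | |
| $G_3$ | 1 | $\Omega(T)$ | [1] |
| **any short** | 1 | $\Omega(T)$ | Theorem 2 |
| **any uneven** | 1 | $o(T)$ | Proposition 2 |
| **any uneven** | 2 | $\Omega(T)$ | Theorem 2 |
| **any level** | unrestricted | $\tilde O(T^{4/5})$ | Theorem 4 |

### 1.2 Related work

The bounds of [4] for known types were improved by Daskalakis and Syrgkanis [11] and Bernasconi et al. [7]. Like those of [1], they grow with the number of types. Bollini et al. [8] prove an impossibility result for general Bayesian Stackelberg games, again by constructing hard instances. Infinitely many types can be handled if the discontinuities of the payoff are dispersed [5], or if the response is a regular function of an observed type [20]. We assume neither.

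For a single attacker, Haghtalab et al. [14] give a near-optimal search algorithm. They assume a downward-closed strategy set, bounded slopes, and a minimum width for every best-response region. We keep the first assumption, weaken the second to a bound on ratios, and drop the third. Learnability has also been characterized by abstract complexity measures, for contextual Stackelberg games [6] and noisy adversarial bandits [16]. To our knowledge, no earlier work gives a criterion in terms of the defender's payoffs and resources.

Several of our tools have precedents.

- The counting argument and the nested intervals in Theorem 2 come from [1, 4]. The new step is to build a hard instance inside every game that is not level.
- Perturbing a strategy so that agents switch only in the leader's favor is familiar from pricing, where it is attributed to Nisan (see [10]). Here the perturbation must also respect a resource constraint and work for unequal, unknown slopes.
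- The expert hierarchy of Section 6 is the one-sided chaining of Han et al. [15].
- Section 7 is closest to Castiglioni, Lunghi and Marchesi [9], who estimate a multivariate distribution function from one-bit queries, with an exponent independent of the dimension, by refining heavy boxes. Our objects are lines rather than points, they arrive adversarially, and every query must be a feasible coverage vector.

## 2 Preliminaries

**Game primitives.** The targets are $N=\{1,\dots,n\}$, with $n\ge2$. A pure strategy covers a set of targets. We assume that every single target can be covered, and that subsets of coverable sets are coverable. The set $\mathcal P$ of coverage vectors is the convex hull of the indicators of coverable sets. It is full-dimensional and downward closed, so
$$\mathcal P=\{p\ge0:\ \omega\cdot p\le1\text{ for all }\omega\in\mathcal H\}$$
for a finite set $\mathcal H$ of nonzero nonnegative vectors. For $\delta$ a power of $1/2$, let $\mathcal G_\delta=\mathcal P\cap\delta\mathbb Z^n$. We write $\lfloor\cdot\rfloor_\delta$ and $\lceil\cdot\rceil_\delta$ for rounding to multiples of $\delta$.

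**Defender payoffs.** An attack on $i$ gives the defender
$$U_d(i,p)=u_d^c(i)p_i+u_d^u(i)(1-p_i),\qquad -1\le u_d^u(i)\le u_d^c(i)\le1 .$$
This is nondecreasing in $p_i$, with slope at most $2$. A *game* consists of $\mathcal P$ and these payoffs. The game $G_3$ satisfies our assumptions.

**Attacker types.** A type $\alpha$ has utilities $U_\alpha(i,p)=u_\alpha^u(i)-s_\alpha(i)p_i\in[-1,1]$, with slopes $s_\alpha(i)>0$. It attacks a maximizer $b_\alpha(p)$, breaking ties by its own fixed order. We write $f_\alpha(p)=U_d(b_\alpha(p),p)$. The universe $\mathfrak U_\kappa$ contains all types with $s_\alpha(i)\le\kappa s_\alpha(j)$ for all $i,j$. For instance, the random types in the experiments of [1] lie in $\mathfrak U_{10}$.

If $i$ is a maximizer at $p$ and $j$ is a maximizer at $p+d$, adding the two optimality conditions gives
$$s_\alpha(j)d_j\le s_\alpha(i)d_i .\tag{1}$$
The inequality is strict if $i=b_\alpha(p)$ and $j=b_\alpha(p+d)$ differ. Equality would make them tie at both points, and the fixed order would then prefer the same one at both.

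**Regret.** An oblivious adversary fixes types $a_1,\dots,a_T$. With $f_t=f_{a_t}$, a defender that plays $p_1,\dots,p_T$ has
$$\mathrm{Regret}(T)=\sup_{p\in\mathcal P}\sum_tf_t(p)-\mathbb E\sum_tf_t(p_t).$$
Under *full information* it learns the type $a_t$, including its payoffs, after round $t$. Under *partial information* it learns only $b_{a_t}(p_t)$.

**Expert algorithms.** We use two standard guarantees for Hedge.

**Proposition 1** ([13, 3]). *Consider $J$ experts.*

*(a) Suppose losses lie in $[0,2]$ and some expert's total loss is at most a known $\bar L$. Then suitably tuned Hedge has regret at most $2\sqrt{\bar L\ln J}+2\ln J$.*

*(b) For gains with $|g_t(e)|\le1/\eta$, the distributions $w_t$ of Hedge with rate $\eta$ have regret at most $(\ln J)/\eta+\eta\sum_t\sum_ew_t(e)g_t(e)^2$.*

## 3 Three Classes of Games: The Classification

**Problem 1** (unknown types in a given game). The defender knows the game, $T$ and $\kappa\in[1,\infty)$. The attackers are unknown members of $\mathfrak U_\kappa$. The game is *learnable with $K$ types* if some algorithm has regret $o(T)$, uniformly over sequences with at most $K$ distinct types. The value $K=\infty$ means no restriction.

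**Definition 1** (short, uneven and level games). Let $v=\max_iu_d^u(i)$ and $W=\{i:u_d^u(i)<v\}$. Put $c_i=0$ for $i\notin W$, and
$$c_i=\min\Big\{1,\ \frac{v-u_d^u(i)}{u_d^c(i)-u_d^u(i)}\Big\}\qquad(i\in W),$$
where $c_i=1$ if the denominator vanishes. Thus $U_d(i,c)=\min\{v,u_d^c(i)\}$ for every $i$. The game is

- *short* if $c\notin\mathcal P$;
- *uneven* if $c\in\mathcal P$ and $U_d(i,c)$ takes at least two values on $W$;
- *level* otherwise.

In $G_3$ we have $c=(1,0,1)$, so $G_3$ is short. In the example of the introduction, $c=(1-\theta,0,1-\theta)$, which is feasible exactly when $\theta\ge1/2$. Two guards and three targets with payoffs $(u_d^u,u_d^c)=(0,1),(-\frac12,1),(-1,-\frac12)$ form an uneven game.

**Theorem 1** (one type, two types, or never). *Fix $\kappa\in[1,\infty)$. Under partial information:*

1. *a short game is not learnable with one type;*
2. *an uneven game is learnable with one type but not with two;*
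3. *a level game is learnable with unrestricted types.*

*Under full information, a game is learnable with unrestricted types if and only if it is level. In every case that is not learnable, the minimax regret is $\Omega(T)$.*

The negative statements follow from Theorem 2. The positive ones are Proposition 2 and Theorems 3 and 4. In particular, once the types are unrestricted, observing them has no effect on which games are learnable.

**Remark 1** (the maximin test). Suppose that $\min_iu_d^c(i)\ge\max_iu_d^u(i)$, as under the usual sign convention. Then $c$ is the least vector that gives payoff at least $v$ at every target. No such game is uneven, and it is level exactly when
$$\max_{p\in\mathcal P}\min_iU_d(i,p)\ \ge\ \max_iu_d^u(i).$$

## 4 Short and Uneven Games: Linear Regret

We first construct attackers against whom one coordinate of the coverage must be almost exactly right. Let $\nu=1$ for a short game and $\nu=2$ for an uneven game.

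**Lemma 1** (narrow optima). *A game that is not level has constants $\Delta,\rho_0>0$ and $\Lambda\ge1$, a target $j$, a closed interval $I$ of positive length, and maps $z:I\to\mathcal P$ and $V:I\to\mathbb R$ with the following property. For all $r\in I$ and $\rho\in(0,\rho_0]$ there is a distribution $\mu_{r,\rho}$ on $\nu$ types of $\mathfrak U_1$ whose mean payoff $F(p)=\mathbb Ef_\alpha(p)$ satisfies:*

*(a) $F(z(r'))\ge V(r)-2\rho$ for all $r'\in I$ with $|r'-r|\le\rho/\Lambda$;*

*(b) $F(p)\le V(r)+4\rho$ for all $p\in\mathcal P$;*

*(c) $F(p)\le V(r)-\Delta$ for all $p\in\mathcal P$ with $|p_j-r|>\Lambda\rho$.*

*Proof.* Fix a target $o$ with $u_d^u(o)=v$. For $x\in[-2,2]^n$, the type with utilities $(x_i-p_i)/3$ lies in $\mathfrak U_1$ and attacks a minimizer of $p_i-x_i$. Coordinates of $x$ that we do not specify equal $-2$. Those targets are never attacked, because some specified coordinate will be nonnegative.

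*Short games: the construction.* Work in the coordinate subspace $\mathbb R^W$. The open box $O=\prod_{l\in W}(0,c_l)$ contains points of $\mathcal P$ near $0$ and points outside $\mathcal P$ near $c$. It therefore meets the boundary of $\mathcal P\cap\mathbb R^W$ and, being open, the relative interior of a facet.

This facet has an equation $\omega\cdot p=1$ with $\omega\ge0$, supported on a set $S\subseteq W$. By downward closure, $\omega\cdot p\le1$ on all of $\mathcal P$. Also $|S|\ge2$: if $S=\{l\}$, then $\omega_l>1$, which excludes the unit vector $e_l$.

Take distinct $j,k\in S$. Choose a short closed segment $\{z(r):r\in I\}$ inside both $O$ and the facet, with direction $\omega_ke_j-\omega_je_k$ and $z_j(r)=r$. Put
$$V=v,\qquad \rho_0=1,\qquad \Lambda=\frac{2\|\omega\|_1}{\min_{l\in S}\omega_l},\qquad \Delta=v-\max_{r\in I,\,l\in S}U_d(l,z(r)).$$
Then $\Delta>0$, because $z_l(r)<c_l$. The single type has $x_o=0$ and $x_l=z_l(r)-\rho$ for $l\in S$.

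*Short games: verification.* At the point $p=z(r')$ of (a), we have $p_o=0$ and $p_l-x_l\ge\rho/2$ on $S$. So $o$ is attacked and the payoff is $v$. For any $p\in\mathcal P$,
$$\sum_{l\in S}\omega_l(p_l-x_l)\le\rho\|\omega\|_1,\tag{2}$$
so the attacked target $i$ has $p_i-x_i\le\rho$. If $i\in S$, then $p_i\le z_i(r)$ and the payoff is at most $v-\Delta$. If $i=o$, the payoff is at most $v+2\rho$. In that case every term of (2) is nonnegative, which gives $|p_j-r|\le\Lambda\rho$. This proves (b) and (c).

*Uneven games: the construction.* Take $j,k\in W$ with $U_d(k,c)<U_d(j,c)\le v$. Then $c_k=1$. Write $y(r)=U_d(j,re_j)$. Choose $I\subset(0,c_j)$ near $c_j$, and $\theta\in(0,1]$, so that
$$u_d^c(k)+\theta\le y(r)\le v-\theta\qquad(r\in I).$$
The point $z(r)=re_j+e_k\le c$ is feasible. Type A has $x_o=0$ and $x_j=r-\rho$. Type B has $x_j=r+\rho$ and $x_k=1$. Give A probability $\lambda=\theta/8$, and put
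$$V(r)=\lambda v+(1-\lambda)y(r),\qquad\Lambda=2,\qquad\Delta=\lambda\theta/2,\qquad\rho_0=\lambda\theta/4 .$$

*Uneven games: verification.* At the point $z(r')$ of (a), A attacks $o$ and B attacks $j$, which proves (a). For arbitrary $p$ there are three cases.

- If B attacks $k$, then $F(p)\le V(r)+2\lambda-(1-\lambda)\theta\le V(r)-\Delta$.
- If both attack $j$, then B's choice gives $p_j\le r+\rho$. Hence $F(p)\le y(r)+2\rho\le V(r)-\Delta$.
- If B attacks $j$ and A attacks $o$, then $0\le p_o\le p_j-r+\rho\le2\rho$. Hence $|p_j-r|\le\rho$ and $F(p)\le V(r)+4\rho$. ∎

**Theorem 2** (every game that is not level is hard). *Let the game be short or uneven, and let $k,B\ge1$ and $T\ge kB$. Suppose the defender sees the attacked targets and, after every $B$ rounds, is told the types of all past attackers. Then every algorithm has*
$$\mathrm{Regret}(T)\ge\Delta kB/4$$
*on some sequence with at most $\nu k$ types from $\mathfrak U_1$.*

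The case $B=T$, $k=1$ is partial information with $\nu$ types. The case $B=1$, $k=T$ is full information with unrestricted types. The intermediate cases give the cost of delayed reports studied in [1].

*Proof.* *The instance.* Let $J=2n^B$ and $\rho_{i+1}=\rho_i/(6\Lambda^2J)$. Draw $J_1,\dots,J_k$ independently and uniformly from $\{1,\dots,J\}$. Set $r_0=\min I$ and $r_i=r_{i-1}+3\Lambda\rho_iJ_i$. Take $\rho_1\le\rho_0$ so small that all $r_i$ lie in $I$ and $6\rho_1T\le\Delta/4$.

In the $i$-th block of $B$ rounds, draw the attackers independently from $\mu_{r_i,\rho_i}$. After block $k$, keep the last distribution.

*The benchmark.* We have $0\le r_k-r_i\le6\Lambda J\rho_{i+1}=\rho_i/\Lambda$. By Lemma 1(a), the point $z(r_k)$ earns at least $V(r_i)-2\rho_1$ per round against $\mu_{r_i,\rho_i}$.

*The defender.* Fix its coins and everything that precedes block $i\le k$. Its plays in the block depend only on the targets it sees there. They therefore lie in a fixed set of at most $1+n+\dots+n^{B-1}\le n^B$ vectors.

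The $j$-th coordinate of each such vector is within $\Lambda\rho_i$ of at most one of the $J$ possible values of $r_i$. With probability at least $1/2$, Lemma 1(c) thus applies throughout the block, while Lemma 1(b) applies in every round. The expected regret is at least $\Delta kB/2-6\rho_1T\ge\Delta kB/4$, and some realized sequence attains this average. ∎

The second type in an uneven game is necessary.

**Proposition 2** (one type is learnable unless the game is short). *If $c\in\mathcal P$, the game is learnable with one type under partial information.*

*Proof.* Let $\mathcal E$ consist of $\mathcal G_\delta$ and the $n$ vectors $c-c_ie_i$. Fix a type $\alpha$ and $p\in\mathcal P$, and let $i=b_\alpha(p)$. We find $q\in\mathcal E$ with $f_\alpha(q)\ge f_\alpha(p)-2(\kappa+1)\delta$.

If $p_i\ge\kappa\delta$, take $q_i=\lfloor p_i-\kappa\delta\rfloor_\delta$ and $q_j=\lfloor p_j\rfloor_\delta$ for $j\ne i$. By (1), the attacker stays at $i$.

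Otherwise take $q=c-c_ie_i$. By (1), the attacker cannot move to a target $j$ with $c_j=1$. Every remaining $j\ne i$ pays $v$. Hence $f_\alpha(q)\ge u_d^u(i)\ge f_\alpha(p)-2\kappa\delta$.

The defender tries each point of $\mathcal E$ once and then repeats the best. Its regret is at most $2|\mathcal E|+2(\kappa+1)\delta T$, which is $o(T)$ for $\delta\asymp T^{-1/(n+1)}$. ∎

## 5 Level Games: One Grid for All Types

Rounding a coverage vector to the nearest grid point may send an attacker to a much worse target. We instead add coverage to the targets that are bad for the defender and remove it from the others. The amounts are graded geometrically, so that they outweigh any difference in slopes. We first check that such a move is feasible.

For $p\in\mathcal P$ and $\gamma\in(0,1]$, define
$$L=\{i:U_d(i,p)<v-\gamma\}\subseteq W,\qquad M=2\max_{\omega\in\mathcal H}\frac{\|\omega\|_1}{\min_{i:\omega_i>0}\omega_i}.$$

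**Lemma 2** (room to move). *Let the game be level, $0<\eta\le\gamma$, and $\tau=\eta\max\{\gamma/n,1/M\}$. Then $\mathcal P$ contains the vector*
$$\bar q_i=\min\{1,p_i+\tau\}\ \ (i\in L),\qquad\bar q_i=\max\{0,p_i-\eta\}\ \ (i\notin L).$$

*Proof.* The defender's slopes are at most $2$. So for $i\in L$ we have $c_i\ge p_i+\gamma/2$ if $U_d(i,c)=v$, and $c_i=1$ otherwise. Since $\tau\le\gamma/2$, it follows that $\bar q\le c$ on $L$.

*The case $\tau=\eta/M$.* Let $\omega\in\mathcal H$. If $\omega_i\bar q_i>0$ for some $i\notin L$, then $\omega\cdot\bar q\le\omega\cdot p-\omega_i\eta+\tau\|\omega\|_1\le1$. Otherwise $\omega\cdot\bar q\le\omega\cdot c\le1$.

*The case $\tau=\eta\gamma/n$.* If $U_d(i,c)=v$ on $W$, then $\bar q\le(1-\eta)p+\eta c\in\mathcal P$.

Otherwise levelness makes $c$ the indicator of $W$, so $W$ is coverable. Let $X$ be a random coverable set with marginals $p$. For each $i\in L$, choose an event of probability $\min\{\tau,1-p_i\}$ on which $i\notin X$. Replace $X$ by $W$ on the union of these events. The union has probability at most $n\tau\le\eta$, so the new marginals dominate $\bar q$. ∎

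**Lemma 3** (rounding for all types at once). *Let $\ell=\min\{n,\lceil3/\gamma\rceil\}$ and $\Gamma=(2\kappa)^\ell$. Suppose that either*

*(a) the game is level and $\tau=(\gamma/\Gamma)\max\{\gamma/n,1/M\}$, or*

*(b) the game is arbitrary, $0<\tau\le\gamma$ and $p+\tau\mathbf 1\in\mathcal P$.*

*If $\delta\le\tau/\Gamma$, there is $q\in\mathcal G_\delta$ with $p-\gamma\mathbf 1\le q\le p+\tau\mathbf 1$ and*
$$f_\alpha(q)\ge f_\alpha(p)-5\gamma\qquad\text{for every }\alpha\in\mathfrak U_\kappa .\tag{3}$$
*If all coordinates of $p$ are positive, $f_\alpha(p)$ may be replaced in (3) by $U_d(i,p)$ for any maximizer $i$ of $U_\alpha(\cdot,p)$.*

*Proof.* *The construction in case (a).* Let $\eta=\gamma/\Gamma$ and $y_i=U_d(i,p)$. The numbers $\lfloor(y_i+1)/\gamma\rfloor$ take at most $\ell$ distinct values. Let $k_i\in\{1,\dots,\ell\}$ be the rank of the $i$-th number among these values, in increasing order. Put
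$$q_i=\begin{cases}\min\{1,\ \lceil p_i+\delta(2\kappa)^{\ell-k_i}\rceil_\delta\}&i\in L,\\[2pt]\max\{0,\ \lfloor p_i-\eta(2\kappa)^{k_i-1}\rfloor_\delta\}&i\notin L,\end{cases}\qquad d=q-p .$$
Each nominal step is at least $\delta$. So before clipping at $0$ or $1$, a coordinate moves by at least its nominal step and by less than twice that step. Upward moves are thus at most $\delta\Gamma\le\tau$, and downward moves are at most $\eta\Gamma=\gamma$. Also $q\le\bar q$, so $q\in\mathcal G_\delta$ by Lemma 2.

*No attacker moves to a much worse target.* Let $i=b_\alpha(p)$ and $j=b_\alpha(q)$. Since $U_d(j,q)\ge y_j-2\gamma$, it suffices to show that $y_j\ge y_i-3\gamma$. Suppose not. Then $k_j<k_i$, and there are three cases.

- *$i\notin L$ and $j\in L$.* Then $d_i\le0\le d_j$, contradicting the strict form of (1).

- *$i,j\notin L$.* Then $y_i>y_j+3\gamma\ge v+2\gamma$, so $p_i>\gamma$ and $q_i$ is not clipped. Hence $|d_i|\ge\eta(2\kappa)^{k_i-1}>\kappa|d_j|$. Neither move is upward, so $s_\alpha(i)d_i<s_\alpha(j)d_j$, contradicting (1).

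- *$i\in L$, and hence $j\in L$.* Levelness gives $y_i\le U_d(i,c)=U_d(j,c)\le u_d^c(j)$. So $u_d^c(j)-y_j>3\gamma$, whence $1-p_j>\gamma$ and $q_j$ is not clipped. Hence $d_j\ge\delta(2\kappa)^{\ell-k_j}>\kappa d_i\ge0$, contradicting (1).

If $p_i>0$, then $d_i<0$ in the first case. All three cases then contradict even the weak form of (1), which proves the last claim.

*Case (b).* Use the same construction with $L=N$. No coordinate is clipped, and $q\le p+\tau\mathbf 1$ is feasible. Only the third case occurs, and there levelness served only to exclude clipping. ∎

## 6 Level Games and Full Information: $\sqrt T$ Regret

A fine grid in Lemma 3 has logarithmic size of order $n^2\log(2\kappa)$ or more. A coarse grid is much smaller, because it distinguishes only $O(1/\gamma)$ ranks. Chaining across scales, as in [15], exploits this.

Let $\gamma_k=2^{-k}$ for $k\ge0$. Let $\mathcal E_k$ be the coarsest grid that Lemma 3(a) allows at accuracy $\gamma_k$, and let $\mathrm{rd}_k:\mathcal P\to\mathcal E_k$ be the rounding map. The mesh of $\mathcal E_k$ is at least $\gamma_k^2/(2n\Gamma^2)$. So, for an absolute constant $C$,
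$$\ln(|\mathcal E_k|+1)\le H_k:=Cn\big(\min\{n,2^k\}\log(2\kappa)+k+\log n\big).$$
Let $D$ be the largest $k$ with $H_k\le\gamma_kT$. If there is none, every algorithm has regret at most $2T\le2\sqrt{TH_0}$, and the theorem below is trivial.

**Algorithm 1** (Chain-Grids). Keep one learner for each pair $(k,x)$ with $k\le D$ and $x\in\mathcal E_k$.

1. Learner $(D,x)$ always plays $x$.
2. For $k<D$, learner $(k,x)$ runs Hedge with $\bar L=10\gamma_kT$. Its experts are the fixed point $x$ and the learners $(k+1,y)$ with $\mathrm{rd}_k(y)=x$.
3. The defender runs Hedge over the learners $(0,x)$, with $\bar L=2T$, and samples from the resulting mixture.

In each copy of Hedge, an expert's loss in a round is the best expected payoff among that copy's experts minus its own.

**Theorem 3** (the number of types does not matter). *In every level game, on every sequence from $\mathfrak U_\kappa$, Algorithm 1 has*
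$$\mathrm{Regret}(T)=O\big(\sqrt{nT\log(2\kappa)}\,\log n\big),$$
*with an absolute constant.*

*Proof.* *Each learner has a good expert.* We claim that in every round, learner $(k,x)$ has expected payoff at most $f_t(x)+10\gamma_k$. This is clear for $k=D$. For $k<D$, induction and (3) show that each of its experts $(k+1,y)$ earns at most $f_t(y)+5\gamma_k\le f_t(x)+10\gamma_k$. This proves the claim.

It also shows that the expert $x$ has total loss at most $10\gamma_kT$. By Proposition 1(a), learner $(k,x)$ trails each of its experts by $O(\sqrt{\gamma_{k+1}TH_{k+1}}+H_{k+1})$.

*Adding up.* Given $p\in\mathcal P$, follow the chain $x_D=\mathrm{rd}_D(p)$ and $x_k=\mathrm{rd}_k(x_{k+1})$. The regret against $p$ is at most
$$5\gamma_DT+O\Big(\sum_{k=0}^D\big(\sqrt{\gamma_kTH_k}+H_k\big)\Big).$$
By the choice of $D$, we have $H_k\le\sqrt{\gamma_kTH_k}$ for $k\le D$, and $\gamma_DT\le2\sqrt{\gamma_{D+1}TH_{D+1}}$. The regret is therefore $O(\sqrt T\sum_{k\ge0}\sqrt{2^{-k}H_k})$. Finally,
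$$\sum_k\sqrt{2^{-k}\min\{n,2^k\}}=O(\log n),\qquad\sum_k\sqrt{2^{-k}(k+\log n)}=O(\sqrt{\log n}).\qquad∎$$

**Proposition 3** (the bound is nearly tight). *For every $n\ge3$ there is a level game in which, for all $\kappa\ge6$, every full-information algorithm has worst-case regret $\Omega(\min\{T,\sqrt{nT\log\kappa}\})$.*

The proof is in Appendix A.

## 7 Level Games and Partial Information: No Reports Are Needed

A bandit algorithm on the grid of Lemma 3 already has sublinear regret, but its exponent tends to $1$ as $n$ grows. We obtain a fixed exponent by treating each attacker as a line and tracking the boxes that many lines visit.

Sections 7.1 and 7.2 apply to every game, and their constants depend only on $n$ and $\kappa$.

### 7.1 Attackers as lines

Fix $m=2^D\le T$ and measure coverage in units of $1/m$. The grid becomes a downward-closed set $\mathcal G\subseteq\{0,\dots,m\}^n$.

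The *line* of a type is the set of $x\in\mathbb R^n$ at which its utilities, extended linearly, are all equal. All coordinates increase together along it, at speeds within a factor $\kappa$ of each other.

For the analysis, add tiny generic bonuses to the type's utilities, decreasing along its tie-breaking order. This preserves its responses on $\mathcal G$ and ensures that no point of the line has two coordinates in $\{0,\dots,m\}$. Then $b_\alpha(q)=i$ exactly when the line leaves the orthant $\{x\le q\}$ through the face $x_i=q_i$.

A *box* is a set $R=\prod_j(l_j,u_j]$ with $u\in\mathcal G$ and $l_j\in\{-\infty\}\cup\{0,\dots,u_j-1\}$. Let $X(R,i)$ indicate that the line contains a point of $R$ with $x_i=u_i$. Then $\sum_iX(R,i)$ indicates that the line meets $R$.

Let $J(R)=\{j:l_j>-\infty\}$. For $A\subseteq J(R)$, let $u^A\in\mathcal G$ be the corner with coordinates $l_j$ on $A$ and $u_j$ elsewhere. Inclusion–exclusion gives
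$$X(R,i)=\sum_{A\subseteq J(R)\setminus\{i\}}(-1)^{|A|}\,\mathbb 1\{b_\alpha(u^A)=i\}.\tag{4}$$

For an integer $k\ge1$, let $w(k)$ be the largest power of two dividing $k$, and let $w(0)=\infty$. For $u\in\mathcal G$, put $h(u)=\min_jw(u_j)$. With $\bar\kappa=\lceil\kappa\rceil$, define
$$F(u)=\prod_j\big(u_j-w(u_j),\,u_j\big],\qquad Q(u)=\prod_j\big(u_j-w(u_j)-\bar\kappa h(u),\,u_j\big],$$
where negative lower ends are replaced by $-\infty$. Thus $F(u)\subseteq Q(u)$.

The *parent* of $u\ne0$ is obtained by subtracting $h(u)$ from each coordinate with $w(u_j)=h(u)$. This makes $\mathcal G$ a tree with root $0$, depth at most $D+1$, and at most $2^n(D+1)$ children per node.

**Lemma 4** (the tree of boxes).

*(a) A line that meets $Q(u)$ also meets $Q(u')$, where $u'$ is the parent of $u$.*

*(b) A line meets at most $S=(nm+1)\big((\bar\kappa+1)(D+1)+1\big)^n$ of the boxes $Q(u)$.*

*(c) Every $q\in\mathcal G$ has a set $\Pi(q)\subseteq\mathcal G$ of at most $P=(D+2)^n$ nodes such that, for every type,*
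$$f_\alpha(q)+1=\sum_{u\in\Pi(q)}\ \sum_{i:\,u_i=q_i}\big(U_d(i,q)+1\big)X(F(u),i).\tag{5}$$

*Proof.* (a) Every line meets $Q(0)=(-\infty,0]^n$, so assume $u'\ne0$. Let $h=h(u)$. From a point of the line in $Q(u)$, move backward until the slowest coordinate has dropped by $h$. Every coordinate drops by between $h$ and $\bar\kappa h$.

The upper ends of $Q(u')$ are at most $h$ below those of $Q(u)$. Its lower ends are $-\infty$ or at least $\bar\kappa h$ below those of $Q(u)$, because $u'_j-w(u'_j)\le u_j-w(u_j)$ and $h(u')\ge2h$. The new point is therefore in $Q(u')$.

(b) Cut each axis into $(-\infty,0],(0,1],\dots,(m-1,m]$. A line meets at most $nm+1$ of the resulting cells, and each $Q(u)$ is a union of cells.

Suppose $x\in Q(u)$ and $u_j\ne0$. Then $u_j$ is a multiple of $w=w(u_j)$ in $[x_j^+,\,x_j^++(\bar\kappa+1)w)$, where $x_j^+=\max\{x_j,0\}$. Given $x$, this leaves at most $(\bar\kappa+1)(D+1)+1$ values for each $u_j$.

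(c) Starting from $q_j$, repeatedly apply $k\mapsto k-w(k)$ until $0$ is reached. Let $\Pi(q)$ be the product of the $n$ resulting sets. The boxes $F(u)$ with $u\in\Pi(q)$ partition $\{x\le q\}$, and exactly one of them contains the point where the line leaves this orthant. ∎

### 7.2 The algorithm

Set
$$\beta=(m/T)^{1/4}\log^nT,\qquad Z=1+2^n(D+1)S/\beta,\qquad\pi=\beta/(2^{n+1}Z).$$
We may assume $\beta\le1$, since otherwise Lemma 5 below is trivial. As $S=O(m\log^nT)$,
$$\beta^2T\pi=\Omega(\log^{3n-1}T).\tag{6}$$

**Algorithm 2** (Grow-Tree). Initially only the root is *active*, and every node has a counter equal to $0$. A *probe* consists of an active node $u$, a choice of $R=F(u)$ or $R=Q(u)$, and a set $A\subseteq J(R)$. The two choices of $R$ count as different even if the boxes coincide. In each round:

1. Select at most one probe, each with probability $\pi$, and play its corner $u^A$. If none is selected, play a point drawn from Hedge on $\mathcal G$, run with rate $\beta\pi/2$.
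2. If the probe $(u,R,A)$ was selected and a target $i\notin A$ was attacked, set $\hat X_t(R,i)=(-1)^{|A|}/\pi$. All other estimates are $0$.
3. Give Hedge the gains $\hat g_t(q)$ obtained by putting $\hat X_t$ in place of $X$ on the right side of (5).
4. Add $\sum_i\hat X_t(Q(u),i)$ to the counter of each active $u$. When a counter first reaches $2\beta T$, *open* its node by activating its children, unless this would make more than $Z$ nodes active.

There are at most $2^{n+1}Z$ probes, so a probe is selected with probability at most $\beta$. By (4), the estimates at active nodes are conditionally unbiased.

**Lemma 5** (regret against a grid). *On every sequence from $\mathfrak U_\kappa$, the regret of Algorithm 2 against the best point of $\mathcal G_{1/m}$ is $O(m^{1/4}T^{3/4}\log^{2n+1}T)$.*

*Proof.* *The counters are accurate.* Let $N_t(u)$ count the rounds up to $t$ in which $u$ was active and the attacker's line met $Q(u)$. The counter of $u$ minus $N_t(u)$ is a martingale. Its increments are at most $2/\pi$ in absolute value and have conditional variance at most $2^n/\pi$.

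Freedman's inequality [12] states that a martingale with increments bounded by $b$ and total conditional variance at most $\sigma^2$ ever deviates by $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2bx/3))$. With $x=\beta T$, this is at most $2\exp(-\beta^2T\pi/2^{n+2})$. By (6) and a union bound over at most $(T+1)^n$ nodes, all counters stay within $\beta T$ of $N_t(u)$ with probability $1-O(1/T)$. Call this event $E$.

*The cap never binds.* On $E$, a node whose counter reaches $2\beta T$ has $N_T(u)\ge\beta T$. Lemma 4(b) gives $\sum_uN_T(u)\le ST$. So there are at most $S/\beta$ such nodes, and the root together with all their children fits under the cap $Z$.

*Little is missed.* On $E$, each node $u$ has at most $3\beta T+1$ rounds in which it is active and unopened and the line meets $Q(u)$. Suppose a node $u$ is inactive in a round in which the line meets $F(u)$. Its nearest active ancestor $u'$ is unopened, and by Lemma 4(a) the line meets $Q(u')$. For each $u$, this therefore happens in at most $(D+1)(3\beta T+1)$ rounds.

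Let $g_t(q)$ be the conditional mean of $\hat g_t(q)$. It is the sum (5) restricted to active nodes. All terms of (5) are nonnegative, so
$$g_t(q)\le f_t(q)+1\qquad\text{for all }t\text{ and }q.\tag{7}$$
On $E$, every fixed $q$ also satisfies
$$\sum_t\big(f_t(q)+1-g_t(q)\big)\le2P(D+1)(3\beta T+1).\tag{8}$$

*Adding up.* We have $|\hat g_t(q)|\le2/\pi$, and its conditional second moment is at most $2^{n+2}P/\pi$. By Proposition 1(b) and (6), the expected regret of Hedge on the gains $g_t$, against any fixed $q$, is
$$O\Big(\frac{\log T}{\beta\pi}+P\beta T\Big)=O(P\beta T).$$
Apply (7) to the plays of Hedge and (8) to the benchmark. Probes cost at most $2\beta T$, and the failure of $E$ costs $O(1)$. The total is $O(P(D+1)\beta T)$, as claimed. ∎

### 7.3 The regret bound

**Theorem 4** (attacked targets suffice). *In every level game, under partial information, there is an algorithm with*
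$$\mathrm{Regret}(T)=O\big(T^{4/5}\log^{2n+1}T\big)$$
*on every sequence from $\mathfrak U_\kappa$. The constant depends only on $\mathcal P$ and $\kappa$.*

*Proof.* Apply Lemma 3(a) with $\gamma=T^{-1/5}$. It gives a grid with $m\le2M(2\kappa)^{2n}T^{1/5}$ that loses at most $5T^{4/5}$ in total. Run Algorithm 2 on this grid and apply Lemma 5. The requirement $m\le T$ fails only for bounded $T$. ∎

**Proposition 4** (the exponent for three targets is $3/4$). *Under partial information:*

*(a) every level game admits regret $\tilde O(T^{n/(n+1)})$;*

*(b) with one guard, $n\ge3$ targets, $U_d(i,p)=p_i$ and $\kappa\ge2$, every algorithm has worst-case regret $\Omega(T^{3/4})$.*

The game in (b) has $c=0$, so it is level. The proofs are in Appendix B.

## 8 Arbitrary Games and Spare Resources: Sublinear Regret

The set $(1-\varepsilon)\mathcal P$ describes a defender whose guards are idle with probability $\varepsilon$. Against this benchmark, every game is learnable.

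**Corollary 1** (a small advantage replaces all reports). *In every game and for every $\varepsilon\in(0,1)$, the following regrets against the best point of $(1-\varepsilon)\mathcal P$ are achievable on all sequences from $\mathfrak U_\kappa$:*

- *under full information, $O\big(\sqrt{nT\log(2\kappa)}\log n+\sqrt{nT\log(1/\varepsilon)}\big)$;*
- *under partial information, $O\big((T^{4/5}+\varepsilon^{-1/4}T^{3/4})\log^{2n+1}T\big)$, with a constant depending on $n$ and $\kappa$.*

*Proof.* Since $\mathbf 1/n\in\mathcal P$, we have $\lambda\mathcal P+\tau\mathbf 1\subseteq(\lambda+n\tau)\mathcal P$ for all $\lambda,\tau\ge0$.

For full information, put $\mathcal P_k=(1-\varepsilon+\varepsilon2^{-k})\mathcal P$. Lemma 3(b), with $\gamma=2^{-k}$ and $\tau=\varepsilon2^{-k-1}/n$, rounds $\mathcal P_{k+1}$ to a grid $\mathcal E_k$ in $\mathcal P_k$. The proof of Theorem 3 applies to these grids, with each $H_k$ increased by $O(n\log(1/\varepsilon))$.

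For partial information, use Lemma 3(b) with $\gamma=T^{-1/5}$ and $\tau=\min\{\gamma,\varepsilon/n\}$. Then apply Lemma 5 with $m=O(1/\tau)$. If $m>T$, the claimed bound is trivial. ∎

## 9 Conclusions and Future Work

A defender can decide whether unknown attackers are learnable by inspecting one coverage vector of its own game. If the game is not level, at most two types force linear regret from target feedback. If it is level, the defender needs no reports and no bound on the number of types.

The classification is complete under our assumptions, but the rates are not. For $n\ge4$ we place the worst-case partial-information exponent only in $[3/4,4/5]$, and under full information a factor $\log n$ remains. Both algorithms take time exponential in $n$, and the factors multiplying $T^{4/5}$ grow at least exponentially in $n$. It would also be useful to classify games whose schedules are not closed under taking subsets.

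## Appendix A: Proof of Proposition 3

We embed $\Theta(n\log\kappa)$ successive coin-guessing problems, following the block argument of [18].

*The game.* Targets $1,\dots,n-2$ have one guard each and always pay $0$. The other two targets, $g$ and $b$, share a guard, with $U_d(g,p)=p_g$ and $U_d(b,p)=p_b-1$. Here $W=\{b\}$ and $c=e_b$, so the game is level.

*The types.* For $i\le n-2$ and $r\in[0,1]$, define types $\alpha^+$ and $\alpha^-$ as follows.

- Both have utility $(r-p_i)/4$ at $i$ and break ties toward $i$.
- Type $\alpha^+$ has utility $-p_g/(4\kappa)$ at $g$.
- Type $\alpha^-$ has utility $(1-p_b)/(4\kappa)$ at $b$.
- At every other target $l$, the utility is $-1/2-p_l/4$.

If $\alpha^+$ attacks $g$, then $p_i>r$, so $\alpha^-$ attacks $b$. As $p_g+p_b\le1$, it follows that $f_{\alpha^+}+f_{\alpha^-}\le0$ on $\mathcal P$.

Now let $p_g=p_b=1/2$. If $p_i\ge r+1/\kappa$, the two payoffs are $1/2$ and $-1/2$. If $p_i\le r-1/\kappa$, both are $0$.

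*The sequence.* Let $d=\lfloor\log_3(\kappa/2)\rfloor\ge1$ and $J=\min\{T,(n-2)d\}$. Split the horizon into $J$ phases of length at least $T/(2J)$. Assign each phase to a target $i\le n-2$, with at most $d$ phases per target. Each such target keeps an interval, initially $[0,1]$.

In a phase of target $i$, let $r$ be the midpoint of its interval, and send $\alpha^+$ or $\alpha^-$ according to independent fair signs. If the sum $\Sigma$ of the signs is positive, replace the interval by its top third. Otherwise replace it by its bottom third. The new interval is at distance at least $3^{-d}/2\ge1/\kappa$ from $r$.

*The regret.* Every algorithm has expected payoff at most $0$. Take the benchmark with $p_g=p_b=1/2$ and each $p_i$ in its final interval. It earns $\max\{\Sigma,0\}/2$ in each phase.

A sum of $l$ fair signs has $\mathbb E|\Sigma|\ge\sqrt{l/2}$ [19]. So the benchmark's expected total is at least $\frac J4\sqrt{T/(4J)}=\sqrt{JT}/8$. ∎

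## Appendix B: Proof of Proposition 4

### B.1 The upper bound

We show that the grid points near the boundary of $\mathcal P$ suffice. The argument follows the perturbation lemma for assignment markets [2].

Let $p$ be an interior point of $\mathcal P$, and let $n_i$ count the rounds with $b_{a_t}(p)=i$. Call $\sigma\in N^T$ *valid at $p'$* if each $\sigma_t$ maximizes $U_{a_t}(\cdot,p')$ and each target $i$ is used $n_i$ times. The points $p'\in\mathcal P$ with $p'\ge p$ that admit a valid $\sigma$ form a nonempty compact set. Choose one that maximizes $\sum_ip'_i$.

Among the assignments valid at $p'$, let $\sigma$ minimize $\sum_t\ln s_{a_t}(\sigma_t)$. This is a transportation problem. By linear programming duality, there are numbers $\lambda_i$ with
$$s_{a_t}(\sigma_t)e^{\lambda_{\sigma_t}}\le s_{a_t}(j)e^{\lambda_j}$$
for every $t$ and every maximizer $j$ of $U_{a_t}(\cdot,p')$. Hence $\sigma$ stays valid after a small step in the direction $(e^{\lambda_i})_i$. By maximality, $p'$ lies on the boundary of $\mathcal P$.

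All coordinates of $p'$ are positive, and
$$\sum_tU_d(\sigma_t,p')=\sum_in_iU_d(i,p')\ge\sum_tf_t(p).$$
Apply the last part of Lemma 3 to $p'$. If $p$ is itself on the boundary, apply (3) to $p$ directly. In both cases, some grid point within distance $\gamma$ of the boundary loses at most $5\gamma T$ against $p$.

The mesh can be taken to be $\Theta(\gamma)$, so there are $O(\gamma^{1-n})$ such points. Exp3 on $J$ arms has regret $O(\sqrt{TJ\log J})$ [3]. Taking $\gamma=T^{-1/(n+1)}$ proves (a). ∎

### B.2 The lower bound

As in [17], we hide a small bump on a flat payoff surface. The bump is formed by superposing attackers of different slopes, which allows $\Theta(h^{-2})$ possible bumps of height $\Theta(h)$.

*A flat instance.* For $s\in[\frac12,\frac32]$ and $r\in[-3,3]$, let $\alpha_{s,r}\in\mathfrak U_2$ have utility $(r-p_1)/8$ at target 1, utility $-sp_2/8$ at target 2, and utility $-1/2-p_l/8$ at each other target $l$. With ties broken toward 2, it attacks 1 if $r>p_1-sp_2$ and attacks 2 otherwise.

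Let $\bar x$ be the projection of $x$ onto $[\frac14,\frac12]$, and put
$$\phi(x)=\frac12+\frac{\bar x}6+\frac1{24\bar x}.$$
This function is nonincreasing, with values in $[\frac23,\frac{17}{24}]$. Let $\mu_0$ be the equal mixture of:

1. a type in $\mathfrak U_1$ that always attacks target 3;
2. $\alpha_{s,r}$ with $(s,r)$ uniform;
3. $\alpha_{1,r}$ with $\Pr[r>x]=\phi(x)$ for $x\in[-1,1]$.

Write $x=p_1-p_2$. Since $p_3+2p_2\le1-x$, the mean payoff under $\mu_0$ is
$$\frac13\Big[p_3+2p_2+x\Big(\frac12-\frac x6+\phi(x)\Big)\Big]\le\frac{1+G(x)}3,\qquad G(x)=x\Big(\phi(x)-\frac12-\frac x6\Big).$$
The function $G$ equals $x(5-4x)/24$ for $x\le\frac14$, equals $1/24$ on $[\frac14,\frac12]$, and equals $x(1-x)/6$ for $x\ge\frac12$. So the mean payoff is at most $V=25/72$. Equality holds when $p_1+p_2+p_3=1$ and $x\in[\frac14,\frac12]$.

*The bumps.* Let $k=\lceil112\,T^{1/4}\rceil$ and $h=1/(8k)$. Consider the $k^2$ points $z$ with
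$$z_1=\tfrac38+ih,\qquad z_2=jh,\qquad z_3=1-z_1-z_2\qquad(1\le i,j\le k).$$
Each earns $V$ under $\mu_0$. Let $\psi(y)=(1-|y|)_+-(1-|y-2|)_+$. Obtain $\mu_z$ by multiplying the density of the second component by
$$1-\psi'\big((r-z_1+sz_2)/h\big).$$
The result is a density, because $|\psi'|\le1$, $\int\psi'=0$, and the change is supported inside $-3<r<3$.

At a point $p$, the change moves probability $h\Psi_z(p)/18$ from target 2 to target 1, where
$$\Psi_z(p)=\int_{1/2}^{3/2}\psi(y_1-sy_2)\,ds,\qquad y=(p-z)/h .$$
Under $\mu_z$, the point $z$ therefore earns at least $V+h/72$, and any $p$ earns at most $V+h|\Psi_z(p)|/18$.

*Each play sees few bumps.* The antiderivative $\Phi(y)=\int_{-\infty}^y\psi$ takes values in $[0,1]$ and vanishes outside $(-1,3)$. For $y_2\ne0$,
$$\Psi_z(p)=\frac{\Phi(y_1-y_2/2)-\Phi(y_1-3y_2/2)}{y_2},$$
and for $y_2=0$ we have $\Psi_z(p)=\psi(y_1)$. Thus $|\Psi_z(p)|\le\min\{1,1/|y_2|\}$, and for each $z_2$ at most $8$ values of $z_1$ make it nonzero. Hence, for every $p$,
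$$\sum_z\Psi_z(p)^2\le8\Big(2+2\sum_{l\ge1}l^{-2}\Big)\le48.\tag{9}$$

*Combining.* Fix a deterministic algorithm and draw the attackers independently from $\mu_0$ or from $\mu_z$. Because of the third component, targets 1 and 2 each have probability at least $7/72$ in every round. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, a round played at $p$ contributes at most $h^2\Psi_z(p)^2$.

By the chain rule and (9), the divergence between the transcripts under $\mu_0$ and $\mu_z$, averaged over $z$, is at most $48Th^2/k^2\le T/k^4$. By Pinsker's inequality, their average total variation distance is at most $1/16$.

Let $Y_z=T^{-1}\sum_t|\Psi_z(p_t)|\in[0,1]$. By (9) and the Cauchy–Schwarz inequality, the average over $z$ of $\mathbb E_{\mu_0}Y_z$ is at most $7/k\le1/16$. So the average of $\mathbb E_{\mu_z}Y_z$ is at most $1/8$, and the average regret is at least
$$hT\Big(\frac1{72}-\frac1{144}\Big)=\Omega(T^{3/4}).$$
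Averaging over the coins extends this to randomized algorithms, and some realized sequence attains the average. ∎
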